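# The Trade-off Between Samples and Approximation in 2-stage Stochastic Set Cover

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask how many samples are needed to approximate the *integer* 2-stage stochastic set cover problem when computation is free. We show that, on instances of polynomial size with $m$ sets, as many as $m^{1-o(1)}$ samples can be useless. If recourse inflates costs by a factor $\lambda=o(\log m)$, then no algorithm with that many samples has an asymptotically better worst-case ratio than the policy that takes no samples and buys nothing in advance. We also determine, within a factor $3+o(1)$, the best ratio attainable with $n^\alpha$ samples. Here $0<\alpha<1$ is fixed, $n$ bounds the number of sets and the size of a scenario, and $\lambda=n^{o(1)}$.

Formally, we are given a family $\mathcal S$ of $m\ge2$ sets covering a finite ground set, with first-stage costs $w_S>0$. A *scenario* $A$ specifies the elements to be covered and second-stage costs $w^A_S\in[0,\lambda w_S]$, where $\lambda\ge1$ is known. We buy $X\subseteq\mathcal S$, observe $A$, and pay the minimum second-stage cost $f_A(X)$ of extending $X$ to a cover of $A$. The objective is
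$$h(X)=w(X)+\mathrm E_A[f_A(X)],\qquad OPT=\min_{X\subseteq\mathcal S}h(X).$$
An *$N$-sample algorithm* sees the set system, the costs $w$, and $N$ independent scenarios, and outputs $X$. It may be randomized, and its running time is unrestricted. It has *ratio* $\rho$ on a class of instances if $\mathrm E[h(X)]\le\rho\cdot OPT$ on each of them. Buying nothing has ratio $\lambda$. The *frequency* of an instance is the largest number of sets containing one element. We write $\log$ for $\log_2$.

## 2 The Sample Average Approximation method and its sample size

The Sample Average Approximation (SAA) method replaces the expectation in $h$ by an average over the samples, and minimizes the resulting function $\hat h$. Kleywegt, Shapiro and Homem-de-Mello [17] analyzed it for finite decision sets. Swamy and Shmoys [22] proved a polynomial sample bound for a class of linear programs that includes the relaxation of our problem. Charikar, Chekuri and Pál [6] proved one that covers the integer problem. For fixed $\lambda$ and accuracy, the last two bounds are linear in $m$, up to logarithmic factors.

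For the relaxation the factor $m$ is avoidable, since stochastic mirror descent depends only logarithmically on $m$ in this geometry [20]. But rounding the relaxation [21, 5] loses a logarithmic factor, or a factor equal to the frequency. Boosted sampling [14] also uses few samples, and loses a constant factor on the problems to which it applies. Could someone who solves integer programs exactly avoid such losses without paying for about $m$ samples? We show that the answer is no.

**(a) Nearly linear sample size.** There are instances with $m\to\infty$ sets and $m^{O(1)}$ elements on which $m^{1-o(1)}$ samples cannot give a ratio below
$$(1-o(1))\Bigl(\frac1\lambda+\frac3{\log m}\Bigr)^{-1}.$$
This is $(1-o(1))\lambda$ when $\lambda=o(\log m)$, and $\Omega(\log m)$ when $\lambda\ge\log m$. In contrast, for fixed $\lambda$ and $\gamma$, $O(m)$ samples give ratio $1+\gamma$.

**(b) The trade-off.** Consider instances with at most $n$ sets and at most $n$ elements per scenario. For fixed $0<\alpha<1$ and $\lambda=n^{o(1)}$, the best ratio attainable with $N=n^\alpha$ samples is
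$$\Theta\bigl(\min\{\lambda,\ \log(n/N)\}\bigr),$$
with absolute constants as $n\to\infty$. It is attained by SAA restricted to a neighborhood of a rounded fractional solution.

**(c) Bounded frequency.** For fixed $\lambda$ and fixed frequency $\kappa$, ratio $\Omega(\min\{\lambda,\kappa\})$ is unavoidable with $m^{1-o(1)}$ samples, and the lower bound tends to $\lambda$ as $\kappa\to\infty$. Ratio $\min\{\lambda,(1+\gamma)\kappa\}$ needs only $O(\log m)$ samples for fixed $\gamma$.

**(d) Vertex cover and metric facility location.** With $\lambda=2$, beating some absolute constant ratio larger than 1 requires $m^{1-o(1)}$ samples. Here $m$ counts vertices or facilities.

All the lower bounds are unconditional and use weighted instances. We do not determine the leading constant in (b), or whether $m^{1-o(1)}$ can be raised to $\Omega(m)$.

Shmoys and Swamy [21] showed that the sample size must grow with $\lambda$. Feldman [12] used codes to show that SAA can need linearly many samples on convex problems, but other algorithms solve his instances with few samples. Cheng, Zheng, Molinaro and Basu [7] study sample complexity with integer variables for general classes of objectives. We know of no earlier lower bound that is polynomial in $m$, holds against all algorithms, and applies to covering instances of polynomial size with constant $\lambda$.

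The difficulty is that bounded inflation makes a few wrong purchases cheap to repair. To be hard, an unseen scenario must invalidate nearly *all* of the first-stage solution, although one solution serves every scenario. We arrange this with probabilistically checkable proofs (PCPs). The good first-stage solution encodes a long hidden string. A scenario reveals one symbol of the string, and demands a proof that the purchased sets encode that symbol. The recourse supplies this proof. It is cheap if the first stage was right, and otherwise the first stage must essentially be bought again.

The ingredients have known sources. Briët, Dvir and Gopi [4] connected locally decodable codes with the failure of sample averages of smooth functions. Our proof system is a simple relative of PCPs of proximity [3] and of the decodable PCPs of Moshkovitz and Raz [19] and Dinur and Harsha [10]. It uses the degree-reducing substitution found in [19], and Hadamard composition as in [1]. The covering gadgets are adapted from [18, 9, 11, 13]. What we add is the division of the proof system between the two stages, which turns soundness into a sampling lower bound. The algorithm in (b) is a statistical counterpart of the trade-off between running time and ratio of Cygan, Kowalik and Wykurz [8].

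## 3 Analysis of the lower bounds

Throughout this section $k$ is a sufficiently large integer and $L=\log k$. Asymptotic notation refers to $k\to\infty$. The hidden string has $k$ symbols from a field $\mathbb F$ of size $q$.

**Definition 3.1** *A decoder with $c$ classes has finite sets of variables $V_0,\dots,V_{c-1}$, a finite label set $\Sigma_l$ for each class, and a list $\mathcal T(i,a)$ of tests for every $i\in[k]$ and $a\in\mathbb F$. A test reads one variable of each class and accepts certain $c$-tuples of labels. We require the following.*

1. *For each $l$, a uniform test of $\mathcal T(i,a)$ reads a uniform variable of $V_l$.*
2. *In each test, a label of the last class occurs in at most one accepted tuple.*
3. *For every $b\in\mathbb F^k$ there is a labeling $\chi_b$ of $V_0$ that, for each $i$, extends to a labeling accepted by all tests of $\mathcal T(i,b_i)$.*

*The decoder has error $\eta$ if, for every $i$ and every labeling $\chi$ of $V_0$,*
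$$\mathrm E_{a\in\mathbb F}\Bigl[\max_{\text{extensions of }\chi}\ \Pr_{\text{test}\in\mathcal T(i,a)}[\text{accept}]\Bigr]\le\eta .$$
*Its size is $q\sum_l|V_l||\Sigma_l|+\max_{i,a}|\mathcal T(i,a)|$.*

We call the variables of $V_0$ *main* and the others *auxiliary*. The order of quantifiers reflects the two stages: main labels are chosen before $a$ is known, and auxiliary labels afterwards.

The proof has two steps. We first construct a decoder of size $k^{1+o(1)}$ with small error, and then convert it into a set cover instance. A cover may buy several labels for one variable, so we record a version of soundness for lists.

**Claim 3.2** *Fix $i$ in a decoder with error $\eta$. Give every variable a list of at most $t$ labels, where only the auxiliary lists may depend on $a$. For uniform $a$, a uniform test of $\mathcal T(i,a)$ accepts some tuple from its lists with probability at most $t^c\eta$.*

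**Proof :** For each $(n_0,\dots,n_{c-1})\in[t]^c$, give every variable of class $l$ the $n_l$-th entry of its list, or a fixed label if there is none. Apply the error bound to each of these $t^c$ labelings and add. ■

The *agreement* of two functions is the fraction of points at which they are equal. Degree means total degree. By the Schwartz–Zippel lemma, distinct polynomials of degree at most $r$ over $\mathbb F$ have agreement at most $r/q$. We use the low-degree test of Arora and Sudan [2] in the following weak form, which also follows from the sharper theorem of Harsha, Kumar, Saptharishi and Sudan [15].

**Theorem 3.3 ([2, 15])** *There is an absolute constant $C$ with the following property. Let $D\ge2$, $r\ge1$, $0<\epsilon\le\frac12$, and let $\mathbb F$ be a field of size $q\ge(r/\epsilon)^C$. Suppose that, on a uniformly random line of $\mathbb F^D$, the expected best agreement of $T:\mathbb F^D\to\mathbb F$ with a univariate polynomial of degree at most $r$ is at least $\epsilon$. Then $T$ has agreement at least $\epsilon^C$ with some polynomial of degree at most $r$.*

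**Claim 3.4** *Let $0<\beta\le1$. In a family of functions with pairwise agreement at most $\beta^2/4$, at most $2/\beta$ members have agreement at least $\beta$ with a given function.*

**Proof :** Otherwise take $J=\lfloor2/\beta\rfloor+1\le3/\beta$ such members. The union of their agreement sets has measure at least $J\beta-\binom J2\beta^2/4>2-\frac34>1$, which is impossible. ■

Let $\mathbf e=(1,0,0)$ and $\Lambda=\{\xi=(\xi_0,\xi_1,\xi_2)\in\mathbb F^3:(\xi_1,\xi_2)\ne(0,0)\}$. For $y\in\mathbb F^D$ and $z=(z_1,z_2)\in(\mathbb F^D)^2$, define
$$\phi_{y,z}(\xi)=\xi_0y+\xi_1z_1+\xi_2z_2 .$$
Thus $\phi_{y,z}(0)=0$ and $\phi_{y,z}(\mathbf e)=y$. For fixed $\xi\in\Lambda$ and uniform $z$, the point $\phi_{y,z}(\xi)$ is uniform. The next lemma is a list-decoding consequence of Theorem 3.3, of a kind that is standard in the PCP literature.

**Lemma 3.5** *There is an absolute constant $C_1$ with the following property. Let $D\ge2$, $r\ge1$, $0<\epsilon\le\frac12$ and $q\ge(r/\epsilon)^{C_1}$. For every $T:\mathbb F^D\to\mathbb F$ there is a set $\mathcal P$ of at most $\epsilon^{-C_1}$ polynomials of degree at most $r$ such that, for every $y$ and every family $(Q_z)$ of trivariate polynomials of degree at most $r$,*
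$$\Pr_{z,\ \xi\in\Lambda}\bigl[Q_z(\xi)=T(\phi_{y,z}(\xi))\ \text{ and }\ Q_z\ne P\circ\phi_{y,z}\text{ for all }P\in\mathcal P\bigr]\le\epsilon. \tag{1}$$

**Proof :** Put $\beta=\frac12(\epsilon/3)^C$. We take $C_1$ large enough that Theorem 3.3 applies with $\epsilon/3$, that $2/\beta\le\epsilon^{-C_1}$, and that $(r+1)/q\le\epsilon\beta^2/12$. Let $\mathcal P$ consist of the polynomials of degree at most $r$ having agreement at least $\beta$ with $T$. Claim 3.4 gives $|\mathcal P|\le2/\beta$.

Let $W$ be the set of points at which $T$ equals some member of $\mathcal P$. Define $T'(v)=v_1^{r+1}$ on $W$, and $T'=T$ elsewhere. A polynomial of degree at most $r$ agrees with $T'$ inside $W$ on at most an $(r+1)/q$ fraction of $\mathbb F^D$. Outside $W$ it does so on less than a $\beta$ fraction, whether or not it belongs to $\mathcal P$. Its agreement with $T'$ is therefore below $2\beta$. By Theorem 3.3, the expected best agreement of $T'$ on a line is below $\epsilon/3$.

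Choose $(\xi,\xi')$ uniformly among the pairs in $\mathbb F^3$ for which $(\xi_1,\xi_2)$ and $(\xi_1',\xi_2')$ are linearly independent. For each $j\in\mathbb F$, the point $\xi+j\xi'$ is uniform in $\Lambda$. The pair $(\phi_{y,z}(\xi),\phi_{y,z}(\xi'))$ is uniform in $(\mathbb F^D)^2$, so it describes a uniform line unless its second entry is zero. Since $j\mapsto Q_z(\xi+j\xi')$ has degree at most $r$, we obtain
$$\Pr_{z,\xi}[Q_z(\xi)=T'(\phi_{y,z}(\xi))]\le\epsilon/3+q^{-D}\le2\epsilon/3 .$$
This bounds the part of the event in (1) where $\phi_{y,z}(\xi)\notin W$. In the remaining part, $\xi$ is a root of one of the nonzero polynomials $Q_z-P\circ\phi_{y,z}$, with $P\in\mathcal P$. As $|\Lambda|\ge q^3/2$, this has probability at most $2r|\mathcal P|/q\le\epsilon/3$. ■

**Lemma 3.6** *Fix a prime $p$, and let $q$ be the least power of $p$ that is at least $2^{L^{1/5}}$. There is a decoder with three classes, size $k^{1+o(1)}$ and error $L^{-7}$, in which $|V_0|\ge k$ and $\Sigma_0=\Sigma_1=\mathbb F$.*

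**Proof :** Set
$$R=2^{(\log L)^2},\quad g=\lceil q/R\rceil,\quad M=\lceil L/\log g\rceil,\quad d=M(g-1),\quad r=\lceil\log(d+1)\rceil .$$
Then $M=O(L^{4/5})$, $r=O(L^{1/5})$, and $k\le g^M\le q^M\le kgR^M=k^{1+o(1)}$. Also $rd/q\le rM/R$. Hence both $rd/q$ and $1/q$ are eventually smaller than any fixed negative power of $L$.

Fix $H\subseteq\mathbb F$ of size $g$, and identify $[k]$ with a subset of $H^M$. Define
$$\psi(j)=(j,j^2,j^4,\dots,j^{2^{r-1}})\in\mathbb F^r .$$
Writing exponents in binary shows that every univariate polynomial of degree at most $d$ equals $P\circ\psi$ for a multilinear $P$. Conversely, if $P$ has degree at most $r$, then $P\circ\psi$ has degree at most $r2^{r-1}\le rd$.

*Construction.* The variables are
$$V_0=\mathbb F^M,\qquad V_1=\mathbb F^M\times\mathbb F^r,\qquad V_2=\mathbb F^M\times\mathbb F^*\times(\mathbb F^r)^2 .$$
Labels of the first two classes are field elements. Labels of the last class are trivariate polynomials of degree at most $r$. The list $\mathcal T(i,a)$ has one test for each $(u,j,z)\in V_2$ and $\xi\in\Lambda$. It reads the variables
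$$i+ju,\qquad \bigl(u,\phi_{\psi(j),z}(\xi)\bigr),\qquad (u,j,z),$$
and accepts the labels $(\sigma,\tau,Q)$ if
$$Q(0)=a,\qquad Q(\mathbf e)=\sigma,\qquad Q(\xi)=\tau. \tag{2}$$
Properties 1 and 2 are immediate. The size is $q^{M+O(r^3)}=k^{1+o(1)}$, because $r^3\log q=O(L^{4/5})$.

For property 3, let $\chi_b$ be a polynomial of degree less than $g$ in each variable, with $\chi_b(i)=b_i$ for all $i\in[k]$. Given $i$, choose for each $u$ a multilinear $P_u$ with $P_u(\psi(j))=\chi_b(i+ju)$ for all $j\in\mathbb F$. Label $(u,y)$ by $P_u(y)$, and label $(u,j,z)$ by $P_u\circ\phi_{\psi(j),z}$. Since $\psi(0)=0$, the equations (2) hold with $a=b_i$.

*Error.* Fix $\chi$, $i$ and $u$. Put $\epsilon=L^{-8}$ and $\beta=\epsilon^{C_1+1}$. Call a univariate polynomial of degree at most $rd$ *popular* if it has agreement at least $\beta$ with $j\mapsto\chi(i+ju)$ on $\mathbb F^*$. By Claim 3.4, at most $2/\beta$ polynomials are popular. They do not depend on $a$. So, with probability at least $1-2/(\beta q)$, no popular polynomial takes the value $a$ at $0$.

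Fix such an $a$ and any extension of $\chi$. Apply Lemma 3.5 to the table of labels of the variables $(u,\cdot)\in V_1$, obtaining $\mathcal P$. Outside an event of probability $\epsilon$, an accepting test with this $u$ has $Q=P\circ\phi_{\psi(j),z}$ for some $P\in\mathcal P$. Then (2) gives
$$P(\psi(0))=a,\qquad P(\psi(j))=\chi(i+ju).$$
By the first equation $P\circ\psi$ is not popular, so the second holds for less than a $\beta$ fraction of the $j$. The acceptance probability given $u$ is thus at most $\epsilon+|\mathcal P|\beta\le2\epsilon$. Averaging over $u$, the error is at most $2\epsilon+2/(\beta q)\le L^{-7}$. ■

All our instances are built from a decoder in the same way. Each main variable owns a *block* of sets. Each auxiliary variable owns $q$ blocks, one for every $a\in\mathbb F$, and the tests of $\mathcal T(i,a)$ use the blocks with index $a$. Every set has a *price*. Its first-stage cost is its price divided by $|V_0|$ if it is main, and by $\lambda|V_l|$ if it is auxiliary of class $l$. Second-stage costs are exactly $\lambda$ times first-stage costs.

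There is a scenario $A(i,a)$ for each $i$ and $a$. For $b\in\mathbb F^k$, the distribution $\mathcal D_b$ is uniform on the $k$ scenarios $A(i,b_i)$.

Given $X$, $i$ and $a$, let $Y$ be an optimal recourse for $X$ in $A(i,a)$. The *charge* of a test of $\mathcal T(i,a)$ is the sum of

- the price of the sets of $X$ in its main block,
- $\lambda$ times the price of the sets of $Y$ in its main block, and
- the price of the sets of $X\cup Y$ in its auxiliary blocks.

**Lemma 3.7** *Let $\lambda\le q$. Suppose that, for all $X$ and $i$, the expected charge over a uniform $a$ and a uniform test is at least $\beta\ge0$. Then for every $N$-sample algorithm there is a $b$ such that $\mathrm E[h(X)]\ge(1-N/k)\beta$ under $\mathcal D_b$.*

**Proof :** Let $X^{\rm main}$ be the main part of $X$, and let $X^a$ be its part in the auxiliary blocks with index $a$. By property 1, the average charge in $\mathcal T(i,a)$ is at most $w(X^{\rm main})+\lambda w(X^a)+f_{A(i,a)}(X)$. The $q$ families $X^a$ are disjoint and $\lambda\le q$. Averaging over $a$ therefore gives
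$$w(X)+\mathrm E_a[f_{A(i,a)}(X)]\ge\beta\qquad\text{for all }X\text{ and }i. \tag{3}$$
Choose $b$ uniformly, and condition on the samples and the coins of the algorithm. This fixes $X$. At least $k-N$ indices $i$ were not sampled, and for each of them $b_i$ is still uniform. By (3), the conditional expectation of $h(X)$ is at least $(1-N/k)\beta$. Some $b$ attains the overall average. ■

**Theorem 3.8** *Let $1\le\lambda\le t\le L^2$, with $t$ an integer. There is a set system with $k\le m\le k^{1+o(1)}$ sets and inflation exactly $\lambda$, whose ground set is partitioned into at most $m$ scenarios of size at most $2^tk^{1+o(1)}$, with the following property. Every $N$-sample algorithm has ratio at least*
$$\Bigl(1-\frac Nk\Bigr)\Bigl(1-\frac1L\Bigr)\frac{\lambda}{1+2\lambda/t}$$
*on some distribution over these scenarios. The $o(1)$ terms are uniform in $\lambda$ and $t$.*

**Proof :** Use Lemma 3.6 with $p=2$. A block has one set for each label. Main sets have price $1$, and auxiliary sets have price $\theta=\lambda/t\le1$.

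Regard $\Sigma_0$ and $\Sigma_1$ as disjoint. Choose a list $\Omega$ of maps $\Sigma_0\cup\Sigma_1\to\{0,1\}$ such that every prescription of values at $t$ or fewer points is met by at least a $2^{-t-1}$ fraction of $\Omega$. By the Chernoff bound, a random list fails with probability at most $(4q)^t\exp(-2^{-t}|\Omega|/8)$. So we may take $|\Omega|=O(2^tt\log q)$.

The scenario $A(i,a)$ has its own element for each test of $\mathcal T(i,a)$ and each $\omega\in\Omega$. This element lies only in sets from the three blocks of the test, namely

- the set of $\sigma\in\Sigma_0$, if $\omega(\sigma)=1$;
- the set of $\tau\in\Sigma_1$, if $\omega(\tau)=1$;
- the set of $Q\in\Sigma_2$, if the test has an accepted tuple $(\sigma,\tau,Q)$ with $\omega(\sigma)=\omega(\tau)=0$.

There are $kq\le m$ scenarios, and the size bounds follow from Lemma 3.6.

The three sets of an accepted tuple cover all the elements of the test. Under $\mathcal D_b$ we can therefore buy the labels $\chi_b$ in the first stage, and an accepted extension in the second. Hence $OPT\le1+2\theta$.

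Now fix $X$ and $i$. The list of a main variable consists of its labels bought in $X$. The list of an auxiliary variable, for a given $a$, consists of its labels bought in $X\cup Y$ from the block with index $a$. Replace each list longer than $t$ by the empty list.

Consider a test with charge less than $\lambda$. Then $Y$ has no set in its main block, and fewer than $\lambda/\theta=t$ sets were bought in its three blocks altogether. We claim that the test accepts a tuple from its lists. Suppose not. Prescribe $\omega=0$ on the bought labels of classes 0 and 1. For each bought $Q$ that has an accepted tuple $(\sigma,\tau,Q)$, one of $\sigma,\tau$ was not bought; prescribe $\omega=1$ there. These prescriptions are consistent and involve fewer than $t$ points, so some $\omega\in\Omega$ meets them. By property 2 its element is uncovered, a contradiction.

By Claim 3.2, the charge is below $\lambda$ with probability at most $t^3L^{-7}\le1/L$. Lemma 3.7 with $\beta=\lambda(1-1/L)$ completes the proof. ■

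An instance with inflation $\mu=\min\{\lambda,t\}$ is admissible for the bound $\lambda$, and
$$\frac{\mu}{1+2\mu/t}\ \ge\ \max\Bigl\{\frac\mu3,\ \Bigl(\frac1\lambda+\frac3t\Bigr)^{-1}\Bigr\}. \tag{4}$$
Taking $t=\lfloor L\rfloor$ and $N=\lfloor k/L\rfloor$ proves statement (a) of Section 2.

**Extension to bounded frequency.** To bound the frequency we first make the label sets of constant size.

**Lemma 3.9** *For every fixed $0<\eta<1$ there is a decoder with four classes, size $k^{1+o(1)}$, error $\eta$ and $q\to\infty$, whose label sets have sizes depending only on $\eta$.*

**Proof :** Let $\epsilon=\eta/4$ and $J=\lceil\epsilon^{-C_1}\rceil$, and fix a prime $p\ge8J^3/\eta$. Start with the decoder of Lemma 3.6 for this $p$. Its label sets are vector spaces $\mathbb F_p^{D_l}$, with $D_l\ge2$ and $p^{D_l}=k^{o(1)}$. Condition (2) is a system of $3\log_pq$ affine equations over $\mathbb F_p$ in the three labels $x_0,x_1,x_2$. The index set of the old tests does not depend on $(i,a)$. Below, $\phi$ and $\Lambda$ are taken over $\mathbb F_p$.

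For $l=0,1,2$, the new class $l$ is $V_l\times\mathbb F_p^{D_l}$, with labels in $\mathbb F_p$. A variable of the new last class consists of the index of an old test, the coefficients of a linear combination of its equations, and pairs $z^l\in(\mathbb F_p^{D_l})^2$ for $l=0,1,2$. Its labels are triples $(Q_0,Q_1,Q_2)$ of linear forms on $\mathbb F_p^3$.

A new test is given by such a variable and by $\xi^0,\xi^1,\xi^2\in\Lambda$. Let $v_0,v_1,v_2$ be the variables of the old test, and write the combined equation as $\sum_ly_l\cdot x_l=y_*$. The new test reads the three variables $(v_l,\phi_{y_l,z^l}(\xi^l))$ and the given variable of the last class. It accepts if the first three labels are $Q_l(\xi^l)$, $l=0,1,2$, and $\sum_lQ_l(\mathbf e)=y_*$.

Properties 1 and 2 and the size bound are immediate. For property 3, take an accepted old labeling $(x_v)$, label $(v,y)$ by $x_v\cdot y$, and put $Q_l(\xi)=x_{v_l}\cdot\phi_{y_l,z^l}(\xi)$.

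To bound the error, apply Lemma 3.5 with $r=1$ to the table of labels $(v,\cdot)$ of each old variable $v$. Give $v$ the list of linear parts of the resulting affine functions. The lists have length at most $J$, and the main lists do not depend on $a$.

For each $l$, apply (1) with everything except $z^l$ and $\xi^l$ fixed. Outside an event of probability $3\epsilon$, acceptance implies $Q_l=P_l\circ\phi_{y_l,z^l}$ for all three $l$, where $P_l$ is one of the affine functions of $v_l$. Since $Q_l(0)=0$, each $P_l$ is linear. So some triple from the lists satisfies the combined equation.

By Claim 3.2, the old test accepts a triple from the lists with probability at most $J^3L^{-7}$. A triple that it rejects satisfies a random combination with probability $1/p$. The error is at most $3\epsilon+J^3L^{-7}+J^3/p\le\eta$. ■

We also use the bound on $s$-wise $t$-intersecting families of Dinur, Guruswami, Khot and Regev [9], stated for complements. Let $\mu_\pi$ be the distribution on subsets of a finite set that includes each point independently with probability $\pi$.

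**Lemma 3.10 ([9])** *Let $s\ge2$ be an integer, let $\delta>0$, and let $\pi=1/s+\delta<1$. There is a $t=t(s,\delta)$ such that, over any finite ground set, every family of $\mu_\pi$-measure at least $\delta$ has $s$ members, not necessarily distinct, whose union misses fewer than $t$ points.*

**Theorem 3.11** *Fix an integer $s\ge2$, a number $1\le\lambda\le s$, and $\epsilon>0$. For large $k$ there is a set system with $k^{1+o(1)}$ sets, at most $k^{2+o(1)}$ elements, frequency at most $4s$ and inflation $\lambda$, on which every algorithm with at most $k/L$ samples has ratio at least $\lambda/(1+3\lambda/s)-\epsilon$ for some distribution.*

**Proof :** Take a small $\delta>0$, take $\pi$ and $t$ from Lemma 3.10, and use Lemma 3.9 with $\eta=\delta/t^4$. Put $\theta=\lambda\pi/(1-\delta)$. A block of class $l$ has one set for every $B\subseteq\Sigma_l$. Its price is $\mu_\pi(B)/\pi$ in a main block, and $\theta\mu_\pi(B)/\pi$ in an auxiliary block.

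For each test of $\mathcal T(i,a)$, consider the choices of $s$ subsets for each of its four variables such that every accepted tuple has a coordinate lying in a subset chosen for that variable. Each such choice is an element of $A(i,a)$, and lies in exactly the chosen sets. The frequency is at most $4s$, and each test has a bounded number of elements. Given an accepted labeling, buying for each variable all subsets that contain its label covers the scenario. Hence $OPT\le1+3\theta$.

Call an $s$-tuple of subsets *tight* if its union misses fewer than $t$ labels, and call the missed labels its *list*. Fix $X$ and $i$. For a main variable $v$, let $u_v$ be the measure of the subsets in its block that are outside $X$. Put weights $z_\tau\ge0$ on the tight tuples $\tau$ of these subsets, maximizing $Z_v=\sum_\tau z_\tau$ subject to $\sum_{\tau\ni B}z_\tau\le\mu_\pi(B)$ for every $B$.

The subsets outside $X$ whose constraints are slack contain no tight tuple, so they have measure less than $\delta$. The other subsets outside $X$ have measure at most $sZ_v$. Thus
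$$Z_v\ge\max\{u_v-\delta,0\}/s .$$
If $Z_v>0$, draw a tuple $\tau_v$ with probabilities $z_\tau/Z_v$, independently of $a$, and give $v$ its list. For each $a$ and each auxiliary variable, choose a tight tuple outside $X\cup Y$ if there is one, and give the variable its list. All other lists are empty.

For a given $a$ and test, let $\zeta$ be the probability, over the draw of the $\tau_v$, that the test accepts a tuple from its lists. By Claim 3.2, the average of $\zeta$ is at most $\delta$. We show that the charge of the test is at least
$$\frac{\lambda}{s\pi}(1-\delta)(1-\zeta). \tag{5}$$

If one of its auxiliary variables has no tight tuple outside $X\cup Y$, then that block contributes at least $\theta(1-\delta)/\pi=\lambda$, which suffices. Otherwise let $v$ be its main variable, and suppose first that $Z_v>0$. Whenever no tuple from the lists is accepted, the four tight tuples form an element. This element can only be covered by a member of $\tau_v$ in $Y$. So $Y$ meets tuples of total weight at least $(1-\zeta)Z_v$, and its subsets in the block of $v$ have at least this measure. The last conclusion is trivial if $Z_v=0$. The charge is therefore at least
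$$\frac{1-u_v}{\pi}+\frac{\lambda(1-\zeta)\max\{u_v-\delta,0\}}{s\pi},$$
which is at least (5) because $\lambda\le s$.

By Lemma 3.7 the ratio is at least
$$\Bigl(1-\frac1L\Bigr)\frac{\lambda(1-\delta)^2}{(1+s\delta)(1+3\theta)}.$$
Since $\theta\to\lambda/s$ as $\delta\to0$, the theorem follows for small $\delta$ and large $k$. ■

For frequency $\kappa\ge8$, take $s=\lfloor\kappa/4\rfloor$ and inflation $\min\{\lambda,s\}$. The ratio is at least $(1/\lambda+4/s)^{-1}-\epsilon$. This gives the lower bound in (c), which is trivial for $\kappa<8$.

**Extension to vertex cover and facility location.** Vertex cover is the case in which every element lies in two sets. In metric facility location, facilities play the role of sets and a scenario is a set of clients. Besides the opening costs, we pay the distance from each client of the scenario to the nearest open facility.

**Theorem 3.12** *There is an absolute constant $\rho_0>1$ such that, for large $k$, ratio $\rho_0$ requires more than $k/L$ samples for weighted vertex cover with $k^{1+o(1)}$ vertices, and for metric facility location with $k^{1+o(1)}$ facilities and at most $k^{2+o(1)}$ clients. In both cases $\lambda=2$.*

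**Proof :** For vertex cover, use Lemma 3.9 with $\eta=\frac12$. A block has one vertex of price 1 for each label. The scenario $A(i,a)$ contains a clique on every main block and on every auxiliary block with index $a$. For each test, it also joins a label of the last variable to a label of any other variable of the test, unless the two occur together in an accepted tuple. An accepted labeling is an independent set, and we may buy its complement in these blocks. So $OPT\le K$, where $K=\sum_l(|\Sigma_l|-1)$ is an absolute constant.

Each block of a test contributes at least $|\Sigma_l|-1$ to the charge. Indeed, if $X$ omits $u\ge2$ vertices of a main block, that block contributes at least $|\Sigma_0|-u+2(u-1)\ge|\Sigma_0|$. Hence the charge is at least $K+1$ unless $X$ omits exactly one vertex of the main block and $X\cup Y$ omits one vertex from each of the four blocks. In that case property 2 shows that the omitted labels are accepted, and the main label is determined by $X$ alone. This has probability at most $\frac12$. Lemma 3.7 gives ratio at least $(1-1/L)\bigl(1+\frac1{2K}\bigr)$.

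For facility location, take the instance of Theorem 3.8 with $\lambda=2$ and $t=8$, and let $n_0$ be the common size of its scenarios. Sets become facilities and elements become clients. Put $d_0=512/n_0$. A client is at distance $d_0$ from the facilities containing it, and $3d_0$ from the others. Two clients, or two facilities, are at distance $2d_0$. This is a metric, and $OPT\le513.5$.

Add to the charge of a test $|\mathcal T(i,a)|$ times the assignment cost of its clients. The proof of Lemma 3.7 applies to this charge as well. The addition is always at least 512. Suppose that the original charge is below 2 and that no tuple from the lists is accepted. The proof of Theorem 3.8 then leaves at least a $2^{-9}$ fraction of the test's clients uncovered, so the addition is at least 514. The expected charge is thus at least $514(1-1/L)$, and the ratio is at least $514/513.5-o(1)$. ■

## 4 Analysis of a restricted SAA method

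We now match the lower bounds. The algorithm rounds a fractional solution just enough to leave few elements uncovered. It then runs SAA over the ways of adding a few sets to the rounded solution. The first lemma is a version, in expectation, of the bound of [6].

**Lemma 4.1** *Let $\mathcal C$ be a fixed collection of first-stage decisions containing $\emptyset$, and let $0<\gamma\le\frac12$. With $N=O\bigl(\lambda^2\gamma^{-2}\ln(|\mathcal C|\lambda/\gamma)\bigr)$ samples, any minimizer $\hat X$ of $\hat h$ over $\mathcal C$ satisfies $\mathrm E[h(\hat X)]\le(1+5\gamma)\min_{\mathcal C}h$.*

**Proof :** The saving $f_A(\emptyset)-f_A(X)$ lies in $[0,\lambda w(X)]$. Let $\mathcal B$ be the event that, for some $X\in\mathcal C$, its sample average differs from its mean by more than $\gamma w(X)$. One sample contributes at most $\lambda w(X)/N\le\gamma w(X)/2$ to this difference. By Hoeffding's inequality for the other samples, $\mathcal B$ has probability at most $\gamma/(2\lambda)$, even conditioned on any single sample.

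Outside $\mathcal B$, we have $h(\hat X)-\gamma w(\hat X)\le h(X)+\gamma w(X)$ for all $X\in\mathcal C$. Since $w\le h$, this gives $h(\hat X)\le(1+4\gamma)\min_{\mathcal C}h$.

In all cases $h(\hat X)\le w(\hat X)+h(\emptyset)\le\hat h(\emptyset)+h(\emptyset)$. By the conditional probability bound, $\mathcal B$ contributes at most $(\gamma/\lambda)h(\emptyset)\le\gamma\cdot OPT$ to the expectation. ■

For $x\in\mathbb R^m_{\ge0}$, define
$$h^{\rm LP}(x)=w\cdot x+\mathrm E_A\Bigl[\min\Bigl\{w^A\cdot y:\ y\ge0,\ \sum_{S\ni e}(x_S+y_S)\ge1\ \text{ for all }e\in A\Bigr\}\Bigr].$$
Fix an optimal integer solution $X^*$. If it is nonempty, let $W^*=\max_{S\in X^*}w_S$. The next lemma uses the exponentiated gradient method [16].

**Lemma 4.2** *Let $X^*\neq\emptyset$ and $0<\gamma\le\frac12$. Given $W^*$ and $O(\lambda^2\gamma^{-2}\ln m)$ samples, one can compute $\bar x\ge0$ with $\mathrm E[h^{\rm LP}(\bar x)]\le(1+\gamma)OPT$.*

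**Proof :** Keep $x_S=0$ when $w_S>W^*$. Sums below range over the other sets. By LP duality, as in [21, 22], one sample yields an unbiased subgradient of $h^{\rm LP}$ at any given point, with components $w_Sg_S$ where $|g_S|\le\lambda$.

Put $\eta=\gamma/(4\lambda^2)$. Start at $x^1_S=1/m$, and update $x^{j+1}_S=x^j_Se^{-\eta g_S}$ with a fresh sample at each step. Let $x^*$ be the indicator vector of $X^*$, and define
$$\Phi_j=\sum_Sw_S\bigl(x^*_S\ln(x^*_S/x^j_S)-x^*_S+x^j_S\bigr)\ge0 .$$
Since $W^*\le w(X^*)$, we have $\Phi_1\le OPT\cdot\ln m$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\Phi_{j+1}-\Phi_j\le\eta\sum_Sw_Sg_S(x^*_S-x^j_S)+\eta^2\lambda^2\,w\cdot x^j .$$
Take expectations, and use convexity, $h^{\rm LP}(x^*)\le OPT$ and $w\cdot x^j\le h^{\rm LP}(x^j)$. Summing over $T$ steps gives
$$\Bigl(1-\frac\gamma4\Bigr)\frac1T\sum_{j=1}^T\mathrm E[h^{\rm LP}(x^j)]\le\Bigl(1+\frac{\ln m}{\eta T}\Bigr)OPT .$$
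Take $T=\lceil16\lambda^2\gamma^{-2}\ln m\rceil$, and let $\bar x$ be the average of the iterates. ■

**Theorem 4.3** *Let $0<\gamma\le\frac12$.*

1. *Suppose that every scenario has at most $n$ elements, and let $1\le K\le n$ be an integer. Then $O\bigl(\lambda^2\gamma^{-2}K\ln(m\lambda/\gamma)\bigr)$ samples suffice for ratio $(1+O(\gamma))\bigl(2+\ln(\lambda n/K)\bigr)$.*
2. *If the frequency is at most $\kappa$, then $O\bigl(\lambda^2\gamma^{-2}\ln(m\lambda/\gamma)\bigr)$ samples suffice for ratio $(1+O(\gamma))\kappa$.*

**Proof :** For part 1, put $t=\ln(\lambda n/K)$. Run the procedure of Lemma 4.2, on the same samples, for each of the at most $m$ possible values $W$ of $W^*$. Round each output $\bar x$ to a family $X_W$, including each $S$ independently with probability $1-e^{-t\bar x_S}$. Let $\mathcal C$ consist of $\emptyset$ and all families $X_W\cup Z$ with $|Z|\le K$. Minimize $\hat h$ over $\mathcal C$ using fresh samples. As $\ln|\mathcal C|=O(K\ln m)$, Lemma 4.1 reduces the claim to
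$$\mathrm E\bigl[\min_{\mathcal C}h\bigr]\le\bigl((1+\gamma)t+2\bigr)OPT. \tag{6}$$

This is clear if $X^*=\emptyset$. Otherwise consider $W=W^*$. For a fresh scenario $A$, let $y$ be an optimal fractional recourse for $\bar x$. As in [5], round it in the same way to a family $Y$. Let $A'$ be the part of $A$ not covered by $X_W\cup Y$. Each element of $A$ belongs to $A'$ with probability at most $e^{-t}$, so $\mathrm E|A'|\le K/\lambda$. Also,
$$\mathrm E[w(X_W)+w^A(Y)]\le t\,\mathrm E[h^{\rm LP}(\bar x)]\le(1+\gamma)t\cdot OPT .$$

Assign every element covered by $X^*$ to one set of $X^*$ containing it. Conditioned on $\bar x$ and $X_W$, let $p_S$ be the probability that $A'$ contains an element assigned to $S$. Put $u=\sum_{S\in X^*}p_S$, so that $\mathrm E[u]\le K/\lambda$. Let $Z$ consist of the $K$ sets of $X^*$ with the largest $p_S$, or of all of $X^*$ if it has fewer. Every other set of $X^*$ has $p_S\le u/K$.

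After buying $X_W\cup Z$, we can cover $A$ by buying $Y$, an optimal recourse for $X^*$, and those sets of $X^*\setminus Z$ that have an assigned element in $A'$. The family $Z$ and the recourse for $X^*$ together cost at most $OPT$ in expectation. The last group costs at most $\mathrm E[\lambda u/K]\,w(X^*)\le OPT$. This proves (6).

For part 2 we use threshold rounding, which gives the frequency guarantee of [5]. Draw independent uniform $U_S\in[0,1]$, and let $X_W=\{S:U_S\le\kappa\bar x_S\}$. In scenario $A$, buy the sets with $\kappa\bar x_S<U_S\le\kappa(\bar x_S+y_S)$. Every element of $A$ lies in a set with $\bar x_S+y_S\ge1/\kappa$, so this gives a cover. Its expected cost is at most $\kappa\,h^{\rm LP}(\bar x)$. Now apply Lemma 4.1 to $\emptyset$ and the families $X_W$. ■

Let $\rho(n,N,\lambda)$ be the infimum of the ratios of $N$-sample algorithms on instances with at most $n$ sets, at most $n$ elements per scenario, and inflation at most $\lambda$.

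**Theorem 4.4** *Fix $0<\alpha<1$. Let $N=\lfloor n^\alpha\rfloor$ and $1\le\lambda\le n^{o(1)}$. As $n\to\infty$,*
$$\Bigl(\frac13-o(1)\Bigr)\min\Bigl\{\lambda,\ \log\frac nN\Bigr\}\ \le\ \rho(n,N,\lambda)\ \le\ (1+o(1))\min\Bigl\{\lambda,\ \ln\frac nN\Bigr\}.$$
*If $\lambda=o(\log n)$, then $\rho(n,N,\lambda)=(1-o(1))\lambda$. The lower bounds hold even for ground sets with at most $n^2$ elements.*

**Proof :** Buying nothing gives ratio $\lambda$. For the other upper bound, apply part 1 of Theorem 4.3 with $\gamma=1/\ln n$ and the largest $K$ that $N$ samples allow. Then $K=n^{\alpha-o(1)}$, and $\ln(\lambda n/K)=(1+o(1))\ln(n/N)$.

For the lower bounds, apply Theorem 3.8 with $k=\lceil N\log n\rceil$ and inflation $\min\{\lambda,t\}$. We can choose $t=(1-o(1))\log(n/N)$ so that scenarios have at most $n$ elements. For large $n$ we have $t\le L^2$ and $m=n^{\alpha+o(1)}\le n$, so the ground set has at most $n^2$ elements. Since $N/k\to0$, both lower bounds follow from (4). ■

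## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

[2] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23, 2003.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36, 2006.

[4] J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 15, 2019.

[5] J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics*, 32, 2018.

[6] M. Charikar, C. Chekuri, and M. Pál. Sampling bounds for stochastic optimization. In *Proceedings of APPROX-RANDOM*, pages 257–269, 2005.

[7] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

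[8] M. Cygan, Ł. Kowalik, and M. Wykurz. Exponential-time approximation of weighted set cover. *Information Processing Letters*, 109, 2009.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34, 2005.

[10] I. Dinur and P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM Journal on Computing*, 42, 2013.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 1996.

[12] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems*, 2016.

[13] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31, 1999.

[14] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. In *Proceedings of STOC*, 2004.

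[15] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. In *Proceedings of FOCS*, 2024.

[16] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

[17] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12:479–502, 2001.

[18] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41, 1994.

[19] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57, 2010.

[20] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

[21] D. B. Shmoys and C. Swamy. Stochastic optimization is (almost) as easy as deterministic optimization. In *Proceedings of FOCS*, pages 228–237, 2004.

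[22] C. Swamy and D. B. Shmoys. The sample average approximation method for 2-stage stochastic optimization. Manuscript, 2008.
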